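# A short proof of the conic reformulation of robust convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Iyengar showed that a robust convex quadratic constraint with polytopic, norm-constrained or factorized uncertainty is equivalent to an explicit system of second-order cone constraints. The substantial case is the factorized one, which they derive from the S-procedure. We prove it from the Cauchy–Schwarz inequality and the separation theorem, by computing one support function and changing one coordinate of a vector. The proof uses no matrix inequality duality and no Lagrange multiplier, and it treats no degenerate case separately. It yields their system, with the misprints in its statement corrected, whenever that system is defined, that is, unless the factor matrix is identically zero. Under the same assumption it also gives a reformulation whose number of cones does not depend on the number of factors.

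## 1. Problem formulation

A robust convex quadratically constrained program minimizes a linear function of $x\in\mathbf R^n$ subject to finitely many constraints of the form

$$x^TQx+2q^Tx+\gamma\le 0\qquad\text{for all }(Q,q,\gamma)\in\mathcal S. \tag{1}$$

The uncertainty set $\mathcal S$ lists the values that the data may take. For ellipsoidal sets, Ben-Tal and Nemirovski [3] converted such problems into semidefinite programs. Goldfarb and Iyengar [7] found three classes of sets for which (1) can be written with second-order cone (SOC) constraints alone. Two of the classes need only linear programming duality or Hölder's inequality. The main result of [7] is its Lemma 4, which treats the factorized sets that arise in portfolio selection [8].

The difficulty in that result is to represent the condition

$$\|w+\Lambda^{1/2}v\|^2\le\nu\qquad\text{for all }\|v\|\le r, \tag{2}$$

where $\Lambda\succeq0$ is a fixed diagonal matrix, $\|\cdot\|$ is the Euclidean norm, and $w$, $r$ and $\nu$ are all variables. The proof in [7] applies the S-procedure (see [12]) to obtain a matrix inequality. It then takes a Schur complement with respect to a block that may be singular, substitutes a ratio of two variables, and relaxes the resulting equations to inequalities.

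Other routes to (2) come from the trust-region subproblem. The classical analysis [11] solves a secular equation for the multiplier and needs a second construction in the "hard case". Hidden convexity avoids both the S-procedure and the hard case. Ben-Tal and Teboulle [4] and Ben-Tal and den Hertog [2] convexify the problem after diagonalizing it; see also [5] for a recent treatment. Fortin and Wolkowicz [6] and Ho-Nguyen and Kılınç-Karzan [9] convexify it by an eigenvalue shift. These methods produce a convex problem in $v$. To reach the system of [7], one must still apply strong duality, evaluate a dual function that may be singular, pass to the reciprocal of the multiplier, and deal with $r=0$, where strict feasibility fails.

We do not solve or dualize the problem in $v$. Instead we write both (2) and the SOC system as families of linear inequalities in $(w,r)$. The first family is contained in the second, and a change of one coordinate shows that it implies the second. That change is a move along an extreme eigenvector, a device we borrow from the trust-region literature; the closest use of it that we know is in [9, Section 2.1]. The reduction of (1) to (2) is a condensed version of the one in [7]. Our contribution is the comparison of the two families, which we have not seen elsewhere.

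We use two standard facts. First, for a vector $z$ and scalars $\alpha,\beta$, squaring shows that

$$\|(2z,\ \alpha-\beta)\|\le\alpha+\beta\iff \alpha\ge0,\ \ \beta\ge0,\ \ z^Tz\le\alpha\beta. \tag{3}$$

Second, the separation theorem [13, Theorem 13.1] states that a nonempty compact convex set $K$ is determined by its support function:

$$\xi\in K\iff a^T\xi\le\max_{\xi'\in K}a^T\xi'\quad\text{for all }a. \tag{4}$$

Section 2 proves the reformulations, with Lemmas 1–4 numbered as in [7]. Section 3 gives two consequences of the new proof, and Section 4 concludes.

## 2. Uncertainty structures

Sections 2.1 and 2.2 are included so that all three classes are covered. Their arguments are those of [7], and Section 2.3 does not depend on them. In these two subsections $Q_j\succeq0$ and $g_j(x)=x^TQ_jx+2q_j^Tx+\gamma_j$. By (3) with $\beta=1$, an affine upper bound on $x^TQ_jx$ is an SOC constraint, so we leave such bounds in quadratic form.

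### 2.1. Polytopic uncertainty sets

Let $\mathcal S_b$ be the set of sums $\sum_{j=1}^k\xi_j(Q_j,q_j,\gamma_j)$ with $A\xi=b$ and $\xi\ge0$, and assume that it is nonempty. A finite set of scenarios gives the same constraint as its convex hull, which has this form.

**Lemma 1.** *Constraint (1) holds for $\mathcal S_b$ if and only if some $\mu$ satisfies $b^T\mu\le0$ and $g_j(x)\le(A^T\mu)_j$, $j=1,\dots,k$.*

*Proof.* The feasible linear program $\max\{\sum_j\xi_jg_j(x):A\xi=b,\ \xi\ge0\}$ has value at most $0$ exactly when its dual has a feasible point of value at most $0$. □

### 2.2. Norm-constrained uncertainty sets

Let $p,\bar p\ge1$ be rational, with conjugate exponents $p^*,\bar p^*$. Bounds on the corresponding norms are SOC representable [1].

Let $\mathcal S_c$ be the set of triples $(Q_0,q_0,\gamma_0)+\sum_{j=1}^ku_j(Q_j,q_j,\gamma_j)$ with $u\ge0$ and $\|u\|_p\le1$.

**Lemma 2.** *Constraint (1) holds for $\mathcal S_c$ if and only if some $f\in\mathbf R^k_+$ and $\nu$ satisfy*

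$$g_j(x)\le f_j\ \ (j=1,\dots,k),\qquad x^TQ_0x\le\nu,\qquad \|f\|_{p^*}\le-\nu-2q_0^Tx-\gamma_0 .$$

*Proof.* By Hölder's inequality and its equality case, the maximum of $\sum_ju_jg_j(x)$ is the $p^*$-norm of the vector with entries $\max\{g_j(x),0\}$. This is the least norm of an $f\ge0$ with $f_j\ge g_j(x)$ for all $j$. □

Let $\mathcal S_d$ be the set of triples with $Q=Q_0+\sum_ju_jQ_j$ and $(q,\gamma)=(q_0,\gamma_0)+\sum_jv_j(q_j,\gamma_j)$, where $\|u\|_p\le1$ and $\|v\|_{\bar p}\le1$. Put $h_j=2q_j^Tx+\gamma_j$, $j=1,\dots,k$.

**Lemma 3.** *Constraint (1) holds for $\mathcal S_d$ if and only if some $f\in\mathbf R^k$ and $\nu$ satisfy*

$$x^TQ_jx\le f_j\ \ (j=1,\dots,k),\qquad x^TQ_0x\le\nu,\qquad \|f\|_{p^*}+\|h\|_{\bar p^*}\le-\nu-2q_0^Tx-\gamma_0 .$$

*Proof.* The maxima over $u$ and $v$ are $\|(x^TQ_jx)_{j=1}^k\|_{p^*}$ and $\|h\|_{\bar p^*}$. Since $x^TQ_jx\ge0$, the first is the least norm of an $f$ with $f_j\ge x^TQ_jx$ for all $j$. □

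### 2.3. Factorized uncertainty sets

Fix $V_0\in\mathbf R^{m\times n}$, matrices $F_0\succeq0$ and $N,G,S\succ0$, scalars $\eta,\delta\ge0$, and a vector $\rho\in\mathbf R^n_+$. The factorized set $\mathcal S_e$ consists of the triples $(V^TFV,\ q_0+\zeta,\ \gamma_0)$ with

$$
\begin{aligned}
&F=F_0+\Delta\succeq0, &&\Delta=\Delta^T,\quad\|N^{-1/2}\Delta N^{-1/2}\|\le\eta,\\
&V=V_0+W, &&\|G^{1/2}W_j\|\le\rho_j,\quad j=1,\dots,n,\\
&\|S^{1/2}\zeta\|\le\delta .
\end{aligned}
$$

Here $W_j$ is the $j$-th column of $W$. The matrix norm may be either the spectral norm or the Frobenius norm.

Take a spectral decomposition

$$H=G^{-1/2}(F_0+\eta N)G^{-1/2}=U\Lambda U^T,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),$$

with $\lambda_1\ge\dots\ge\lambda_m\ge0$, and put

$$L=\Lambda^{1/2}U^TG^{1/2},\qquad w=LV_0x=U^TH^{1/2}G^{1/2}V_0x .$$

Then $L^TL=F_0+\eta N$. The system of [7] contains $1/\lambda_1$, so it presupposes $F_0+\eta N\ne0$. If that matrix is zero, then $Q=0$ throughout $\mathcal S_e$, and (1) is the single SOC constraint $2\delta\|S^{-1/2}x\|+2q_0^Tx+\gamma_0\le0$.

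**Lemma 4.** *Let $F_0+\eta N\neq0$. Constraint (1) holds for $\mathcal S_e$ if and only if there are $\tau,\nu,\sigma,r\in\mathbf R$, $u\in\mathbf R^n$ and $t\in\mathbf R^m_+$ such that*

$$u\ge x,\qquad u\ge-x,\qquad r\ge\rho^Tu,\qquad 2\delta\|S^{-1/2}x\|\le-\nu-2q_0^Tx-\gamma_0, \tag{5}$$

*and*

$$
\begin{gathered}
\tau\ge0,\qquad \nu\ge\tau+\mathbf 1^Tt,\qquad\sigma\le1/\lambda_1,\qquad \|(2r,\ \sigma-\tau)\|\le\sigma+\tau,\\
\|(2w_i,\ 1-\sigma\lambda_i-t_i)\|\le1-\sigma\lambda_i+t_i,\qquad i=1,\dots,m .
\end{gathered} \tag{6}
$$

*Remark 1.* System (6) is the one derived in [7, equation (37)]. The statement of Lemma 4 in [7] misprints it, with $\lambda_i-\sigma$ for $1-\sigma\lambda_i$ and, once, $\tau_i$ for $t_i$. It also transposes the orthogonal factor in the decomposition of $H$. We follow the version in the proof given there.

*Proof of Lemma 4.* We maximize over $\zeta$, $F$ and $W$ in turn. By Cauchy–Schwarz, the maximum of $\zeta^Tx$ is $\delta\|S^{-1/2}x\|$.

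Both matrix norms bound the eigenvalues, so $F\preceq F_0+\eta N$ and $z^TFz\le\|Lz\|^2$ for every $z$. Equality holds for $\Delta=\eta N^{1/2}ee^TN^{1/2}$, where $e$ is a unit vector of which $N^{1/2}z$ is a multiple. This $\Delta$ is positive semidefinite and is admissible for either norm. Hence the maximum of $x^TV^TFVx$ over $F$ is $\|LVx\|^2$.

Next, $LVx=w+\Lambda^{1/2}v$ with $v=\sum_jx_jU^TG^{1/2}W_j$. The terms of this sum range independently over the balls of radii $\rho_j|x_j|$ about the origin. So $v$ ranges over the ball of radius $\rho^T|x|$, and

$$\max_{\mathcal S_e}\,x^TQx=\psi(w,\rho^T|x|)^2,\qquad\text{where}\quad\psi(w,r)=\max_{\|v\|\le r}\|w+\Lambda^{1/2}v\| . \tag{7}$$

Since $\psi$ is nondecreasing in $r$, constraint (1) holds if and only if (5) has a solution with $\psi(w,r)^2\le\nu$. Now (5) forces $r\ge0$, and each of (6) and $\psi(w,r)^2\le\nu$ forces $\nu\ge0$. The next lemma therefore completes the proof. □

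**Lemma 5.** *Let $\lambda_1>0$, $w\in\mathbf R^m$ and $r,\nu\ge0$. Then $\psi(w,r)^2\le\nu$ if and only if (6) has a solution $(\sigma,\tau,t)$.*

*Proof.* A vector $c$ satisfies $\|c\|\le\sqrt\nu$ exactly when $y^Tc\le\sqrt\nu\,\|y\|$ for all $y$. Taking $c=w+\Lambda^{1/2}v$ and maximizing over $v$, we see that $\psi(w,r)^2\le\nu$ is equivalent to

$$y^Tw+r\|\Lambda^{1/2}y\|\le\sqrt\nu\,\|y\|\qquad\text{for all }y\in\mathbf R^m. \tag{8}$$

We now describe (6) in the same way. By (3), it reads

$$0\le\sigma\le1/\lambda_1,\quad \tau\ge0,\quad t\ge0,\quad\tau+\mathbf 1^Tt\le\nu,\quad r^2\le\sigma\tau,\quad w_i^2\le(1-\sigma\lambda_i)t_i .$$

With $\nu$ fixed, let $K$ be the set of all $(w,r)\in\mathbf R^{m+1}$ for which (6) is solvable. It is a projection of a bounded set defined by linear and SOC constraints, so it is compact and convex. For a given $\sigma\in[0,1/\lambda_1]$, the pairs allowed by (6) form the possibly flat ellipsoid

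$$E_\sigma=\big\{\big((I-\sigma\Lambda)^{1/2}z,\ \sqrt\sigma\,z_0\big):\ \|z\|^2+z_0^2\le\nu\big\}.$$

Indeed, the last two conditions say that $r=\sqrt\sigma\,z_0$ and $w_i=\sqrt{1-\sigma\lambda_i}\,z_i$ for some $z_0^2\le\tau$ and $z_i^2\le t_i$. By Cauchy–Schwarz, for every $(y,s)\in\mathbf R^{m+1}$,

$$\max_{(w',r')\in E_\sigma}(y^Tw'+sr')=\sqrt\nu\,\sqrt{\|y\|^2+\sigma(s^2-y^T\Lambda y)} . \tag{9}$$

The largest value of $\sigma(s^2-y^T\Lambda y)$ on $[0,1/\lambda_1]$ is

$$\theta=\max\{0,\ s^2-y^T\Lambda y\}/\lambda_1 .$$

Since $K$ is the union of the $E_\sigma$, (4) shows that (6) is solvable if and only if

$$y^Tw+sr\le\sqrt\nu\,\sqrt{\|y\|^2+\theta}\qquad\text{for all }(y,s). \tag{10}$$

It remains to compare (8) with (10). Setting $s=\|\Lambda^{1/2}y\|$ in (10) gives (8). Conversely, assume (8) and take any $(y,s)$. Obtain $\hat y$ from $y$ by replacing $y_1$ with $\pm\sqrt{y_1^2+\theta}$, the sign being chosen so that $\hat y_1w_1\ge0$. Then

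$$\hat y^Tw\ge y^Tw,\qquad \hat y^T\Lambda\hat y=y^T\Lambda y+\lambda_1\theta\ge s^2,\qquad\|\hat y\|^2=\|y\|^2+\theta .$$

Using $r\ge0$ and then (8) at $\hat y$, we get

$$y^Tw+sr\le\hat y^Tw+r\|\Lambda^{1/2}\hat y\|\le\sqrt\nu\,\|\hat y\|=\sqrt\nu\,\sqrt{\|y\|^2+\theta},$$

which is (10). □

*Remark 2.* The only division in the proof is by $\lambda_1$. The argument therefore applies as written when $r=0$, $\nu=0$ or $w_1=0$, and when $\Lambda$ has zero or repeated eigenvalues.

## 3. Applications

### 3.1. A reformulation with a fixed number of cones

Only the two end values of $\sigma$ matter in (9). Similar reductions to the ends of a multiplier interval are known for the generalized trust-region subproblem [10, 14], and a related convex hull property of interpolated ellipsoids appears in [15]. Here the observation replaces the $m+1$ cones of (6) by three.

**Lemma 6.** *Let $F_0+\eta N\ne0$. Let $L$ be any $m\times m$ matrix with $L^TL=F_0+\eta N$, so that $\lambda_1=\lambda_{\max}(LG^{-1}L^T)$. Let $D$ be any $m\times m$ matrix with $DD^T=I-LG^{-1}L^T/\lambda_1$. Then (1) holds for $\mathcal S_e$ if and only if there are $u\in\mathbf R^n$, $z\in\mathbf R^m$ and $r,\nu,\alpha,\beta\in\mathbf R$ satisfying (5) and*

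$$\|LV_0x-Dz\|\le\alpha,\qquad\|(z,\ \sqrt{\lambda_1}\,r)\|\le\beta,\qquad\|(2\alpha+2\beta,\ 1-\nu)\|\le1+\nu . \tag{11}$$

*Proof.* First take $L$ as in Section 2.3, so that $LG^{-1}L^T=\Lambda$, and take $D=(I-\Lambda/\lambda_1)^{1/2}$. By (9), the support function of $K$ is the maximum of those of $E_0$ and $E_{1/\lambda_1}$. By (4), $K$ is then the convex hull of these two ellipsoids:

$$K=\big\{(a+Dz,\ z_0/\sqrt{\lambda_1}):\ \|a\|+\|(z,z_0)\|\le\sqrt\nu\big\}.$$

Lemma 5 now gives, for $r\ge0$,

$$\psi(w,r)=\min_z\Big\{\|w-Dz\|+\sqrt{\|z\|^2+\lambda_1r^2}\Big\}.$$

The last constraint in (11) says that $(\alpha+\beta)^2\le\nu$. Thus (11) is solvable exactly when $\psi(w,r)^2\le\nu$, and the claim follows from (7) as in Lemma 4.

Any other admissible pair has the form $(OL,\ ODO')$ with $O$ and $O'$ orthogonal. Substituting $O'z$ for $z$ shows that this change does not affect the solvability of (11). □

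Setting up (11) requires one extreme eigenvalue and two matrix factorizations, rather than a full spectral decomposition.

### 3.2. Robust mean-variance portfolio selection

In the portfolio model of [7, 8] the perturbation acts on the inverse of the factor covariance:

$$F^{-1}=F_0^{-1}+\Delta,\qquad\Delta=\Delta^T,\qquad\|F_0^{1/2}\Delta F_0^{1/2}\|\le\eta,$$

with $F_0\succ0$ and $0\le\eta<1$. Here $F^{-1}\succeq(1-\eta)F_0^{-1}$, so $z^TFz\le z^TF_0z/(1-\eta)$ for every $z$. Equality holds when $F_0^{1/2}\Delta F_0^{1/2}=-\eta ee^T$, where $e$ is a unit vector of which $F_0^{1/2}z$ is a multiple. This worst case was found in [8].

Our proofs use the uncertainty in $F$ only through the maximum of $z^TFz$. Lemmas 4 and 6 therefore hold for this model with $F_0/(1-\eta)$ in place of $F_0+\eta N$.

## 4. Conclusion

The factorized reformulation of Goldfarb and Iyengar rests on the fact that the support function of the set defined by their cone system can be written down explicitly. The robust constraint is a subfamily of the resulting linear inequalities, and enlarging one coordinate recovers the rest. The same computation identifies that set as the convex hull of two ellipsoids, which leads to the formulation (11). We have not compared the numerical performance of the two formulations.
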